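# Tight stability rates for Nesterov's method in logistic regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much the output of Nesterov's accelerated gradient method can change when one of $n$ training examples is replaced in logistic regression. Chen, Jin and Yu (2018) proved the bound $O(T^2/n)$ after $T$ steps for quadratic losses, conjectured it for all smooth convex losses, and tested it on logistic regression. Attia and Koren (2021) refuted the general conjecture with a specially built loss, which left the logistic case anywhere between $T^2/n$ and $e^{O(T)}/n$. We show that the worst-case rate is $\exp(\Theta(T^{3/4}))/n$. The lower bound holds in four dimensions, with features in the unit ball and zero initialization. We also show that the conjectured rate $O(T^2/n)$ is correct when the training loss has a minimizer of bounded norm, with no dependence on dimension or conditioning. Both upper bounds extend to quasi-self-concordant losses.

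## 1 Introduction

A learning algorithm is *uniformly stable* ([BE02]) if replacing one training example changes its loss very little at every test point. Stability bounds the influence of an individual example and yields generalization guarantees that are independent of dimension. On smooth, Lipschitz, convex losses, $T$ steps of gradient descent on $n$ examples have stability $O(T/n)$ ([HRS16]).

For Nesterov's accelerated gradient method (NAG, [Nes83]), [CJY18] proved the bound $O(T^2/n)$ for quadratic losses and conjectured it for all smooth convex losses. Their experiments on logistic regression agreed with this prediction. However, [AK21] constructed a piecewise quadratic loss on which the stability of NAG deteriorates exponentially in $T$.

That construction shapes the loss to fit the trajectory. In logistic regression the loss is fixed and analytic, and an adversary chooses only the data. Thus the conjecture has remained open in the setting where it was tested:

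> *Is Nesterov's method $O(T^2/n)$-stable for logistic regression? If it is not, what is the correct rate?* $\qquad(\star)$

**Table 1.** Worst-case stability of NAG over $T$ steps, multiplied by $n$, for a constant step size.

| Loss class | Previously known | This paper |
|---|---|---|
| Quadratic | $O(T^2)$ [CJY18] | |
| Smooth convex | $\exp(\Theta(T))$ [AK21] | |
| Logistic | $\exp(O(T))$ | $\exp(\Theta(T^{3/4}))$ (Theorems 1 and 4) |
| Logistic, minimizer of norm $O(1)$ | $\exp(O(T))$ | $\Theta(T^2)$ (Theorem 2) |

### 1.1 Our contributions

We answer $(\star)$ with the following results.

- Theorem 1 bounds the stability by $\exp(O(T^{3/4}))/n$ on every dataset. To our knowledge this is the first subexponential bound for logistic regression.
- Theorem 4 gives a lower bound that matches up to a constant in the exponent, including the dependence on the step size. The conjecture is therefore false for logistic regression, even with $T^2$ replaced by any polynomial.
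- Theorem 2 proves the conjectured $O(T^2/n)$ bound whenever some point of bounded norm nearly minimizes the training loss. As a consequence, unmodified NAG reaches excess risk $\tilde O(1/\sqrt n)$ in $O(n^{1/4})$ iterations for quasi-self-concordant losses with a bounded population minimizer (Corollary 3).

### 1.2 Related work

**Stability and momentum.** Fast convergence and stability can be combined by changing the algorithm, for instance through regularization ([AK22, ZYKH23]). More recently, [LWY26] studied the stability of stochastic gradient descent with momentum, and [LD26] gave Lyapunov certificates for NAG on quadratics, again with experiments on logistic regression. Our results concern full-batch NAG with its usual momentum schedule and no strong convexity.

**Techniques.** Quasi-self-concordance was introduced for logistic regression by [Bac10]. The regularized energy in the proof of Theorem 1 is a discrete relative of energies used for weakly hyperbolic equations ([CJS83]).

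The proof of Theorem 2 lets dissipation absorb the first-order drift of a Jacobian, so that only its square has to be summed. This technique was used for the optimistic gradient method by [GPD20]. We combine it with a weighted summation argument that [CD15] used for more strongly damped versions of NAG.

As in [AK21], our lower bound comes from curvature that switches on and off along the trajectory. Proving growth of a matrix product through subharmonicity in a parameter goes back to [Her83].

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\|d\|_H^2=d^\top Hd$. The letters $c,C$ denote positive absolute constants that may change from line to line.

A dataset is a list $S=(\phi_1,\dots,\phi_n)$ of losses on a Euclidean space, and $\mathcal L_S$ is their average. Two datasets are *neighbors* if they differ in one entry.

**Nesterov's method.** With step size $\eta$ and $x_0=y_0=0$, NAG performs the updates
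$$x_{t+1}=y_t-\eta\nabla\mathcal L_S(y_t),\qquad y_{t+1}=x_{t+1}+\beta_{t+1}(x_{t+1}-x_t),\qquad \beta_t=\frac{t-1}{t+2}\quad(t\ge1).$$
This is the standard schedule of [SBC16]. We set $\beta_0=0$.

**Assumption 1.** Every loss $\phi$ is $C^3$, convex, $G$-Lipschitz and $L$-smooth, and $\eta\le1/L$. Moreover, every loss is *$R$-quasi-self-concordant*:
$$|\nabla^3\phi(x)[h,d,d]|\le R\|h\|\,\nabla^2\phi(x)[d,d]\qquad\text{for all }x,h,d.$$

These conditions are preserved by convex combinations.

**Logistic regression.** Let $\ell(m)=\log(1+e^{-m})$. After absorbing the label into the feature vector, a logistic example is a loss $\ell(\langle a,x\rangle)$ with $\|a\|\le1$. Since $|\ell'''|\le\ell''\le1/4$, Assumption 1 holds with $G=R=1$, $L=1/4$ and $\eta\le4$. It also holds with absolute constants for the multiclass cross-entropy loss with bounded features.

**Definition 1 (Stability constant).** $\mathrm{Stab}_\eta(T)$ is the supremum of
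$$n\cdot\big|\ell(\langle a,x_t(S)\rangle)-\ell(\langle a,x_t(S')\rangle)\big|$$
over all dimensions, all $n$, all neighboring logistic datasets $S,S'$ of size $n$, all $\|a\|\le1$ and all $t\le T$.

For logistic regression, the conjecture of [CJY18] says that $\mathrm{Stab}_\eta(T)=O(\eta T^2)$.

## 3 Stability of NAG via quasi-self-concordance

Our first bound places no condition on the location or existence of a minimizer.

**Theorem 1 (All datasets).** *Suppose Assumption 1 holds and every loss satisfies $\phi(0)-\inf\phi\le\Delta$. Put $\Gamma=R^2\eta\Delta\,(1+R\sqrt{\eta\Delta})$. For all neighbors $S,S'$ and all $t\le T$,*
$$\|x_t(S)-x_t(S')\|\le\frac{8\eta GT^2}{n}\exp\big(4\Gamma^{1/4}T^{3/4}\big).$$
*In particular, $\mathrm{Stab}_\eta(T)\le8\eta T^2\exp(5\eta^{1/4}T^{3/4})$.*

The second bound is stated in terms of
$$D_S=\min_{\bar x}\big\{\|\bar x\|+\eta T^2\|\nabla\mathcal L_S(\bar x)\|\big\}.$$
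This quantity is at most the norm of any minimizer of $\mathcal L_S$.

**Theorem 2 (The conjectured rate).** *Under Assumption 1, for all neighbors $S,S'$ and all $t\le T$,*
$$\|x_t(S)-x_t(S')\|\le Ce^{C(RD_S)^3}\,\frac{\eta GT^2}{n}.$$

**Corollary 3 (Excess risk).** *Let $S$ consist of $n\ge3$ i.i.d. losses satisfying Assumption 1. Suppose the population risk $\mathcal L$ has a minimizer $x^*$, and let $D\ge\max\{\|x^*\|,\eta G\}$. For $T=\lceil(D/(\eta G))^{1/2}(n/\log n)^{1/4}\rceil$,*
$$\mathbb E\,\mathcal L(x_T)-\mathcal L(x^*)\le\frac{CGD}{\sqrt n}\left(\sqrt{\log n}+\frac{e^{C(RD)^3}}{\sqrt{\log n}}\right).$$

**Remark (Sharpness of Theorem 2).** The factor $T^2$ is necessary. If all features of $S$ vanish then $D_S=0$, and replacing one by a unit vector moves $x_T$ by $\Theta(\eta T^2/n)$ for large $n$.

A superpolynomial dependence on $RD_S$ is also necessary. Taking $\bar x$ to minimize $\mathcal L_S(x)+\|x\|^2/(2\eta T^2)$ shows that $D_S\le3\sqrt\eta\,T$ for every logistic dataset. Theorem 4 therefore rules out a factor $\exp(o((RD_S)^{3/4}))$.

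### 3.1 Proof overview: potentials that follow the Hessian

The derivative of the iterates with respect to an example's weight obeys a linear recursion. Each step of this recursion is a NAG step for the quadratic with Hessian $H_t=\eta\nabla^2\mathcal L_S(y_t)$. We measure the derivative in a norm built from $H_t$, so that only changes of $H_t$ can amplify it.

For Theorem 1, we bound the change of $\|d\|_{H_t}$ by a multiple of $\|d\|$ times the square root of the energy that NAG dissipates at step $t$. Total dissipation is bounded, so these square roots sum to $O(\sqrt T)$. Adding $\omega\|d\|$ to the norm gives amplification $\exp(\omega T+O(\sqrt T)/\omega)$. The choice $\omega\approx T^{-1/4}$ produces the exponent $3/4$.

For Theorem 2, Nesterov's potential has enough slack on a quadratic to absorb a relative Hessian change of $2/(t+1)$. What remains is controlled by $\sum_tt\|y_t-y_{t-1}\|^2$. We bound this sum using the fact that the Bregman divergence of a quasi-self-concordant function is nearly symmetric. Full proofs are in Appendix B.

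## 4 Lower bound for logistic regression

**Theorem 4 (Matching lower bound).** *There is an absolute constant $c>0$ with the following property. For each $\eta\in(0,4]$ and all $T\ge T_0(\eta)$, there are positive integers $t,n_0\le T$ such that, for every multiple $n$ of $n_0$ with $n\ge\exp(16\eta^{1/4}T^{3/4})$, some neighboring logistic datasets $S,S'$ of size $n$ in $\mathbb R^4$ and some unit vector $a$ satisfy*
$$\big|\ell(\langle a,x_t(S)\rangle)-\ell(\langle a,x_t(S')\rangle)\big|\ge\frac{\exp(c\,\eta^{1/4}T^{3/4})}{n}.$$
*Consequently, $\log\mathrm{Stab}_\eta(T)=\Theta(\eta^{1/4}T^{3/4})$ for $T\ge T_0(\eta)$.*

Any such statement requires a large $n$, because the iterates have norm $O(T)$. In terms of $n$, the theorem says that one example can have influence $n^{-1+\Omega(1)}$ after only $O(\log^{4/3}n)$ steps.

The instance has a mechanical description. Two coordinates accelerate for $\Theta(T)$ steps and then bounce off a steep logistic term. The bounce sets a third coordinate oscillating with period $\Theta(\sqrt T)$. Delaying the oscillation in this way protects it from the strong damping in the early steps of NAG.

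In each period the oscillator crosses $\Theta(T^{1/4})$ decision boundaries. Each crossing creates a short pulse of curvature in the fourth coordinate, so there are $\Theta(T^{3/4})$ pulses in total.

We do not control the timing of these pulses. Instead we scale all of them by a parameter $\lambda\in[0,1]$, which leaves the trajectory unchanged. The influence of an example is then a polynomial in $\lambda$. This polynomial is easy to bound from below at negative $\lambda$, and the following form of the two-constants theorem transfers that bound to $[0,1]$.

**Proposition 5.** *Let $B>1$, $A\ge0$ and $A'>2A/\sqrt B$. If a polynomial $P$ satisfies $|P|\le e^A$ on the complex unit disk and $|P(-1/B)|\ge e^{A'}$, then*
$$\max_{\lambda\in[0,1]}|P(\lambda)|\ge\exp\big(A'-2A/\sqrt B\big).$$

When the gaps between pulses are about $B$ times their width, we obtain $A/A'=O(\log B)$. A large constant $B$ therefore suffices. The details are in Appendix C.

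## 5 Discussion

On logistic regression, NAG has the conjectured quadratic stability when a near-minimizer has bounded norm, and stability $\exp(\Theta(T^{3/4}))/n$ in the worst case. Several questions remain.

- The optimal power of $RD_S$ in the exponent of Theorem 2 lies between $3/4$ and $3$.
- Theorem 4 concerns the influence of one example while that influence is still small. It does not show that the influence reaches a constant, or that NAG overfits.
- We do not know whether the exponent $3/4$ is attained in fewer than four dimensions.

## References

- [AK21] A. Attia and T. Koren. Algorithmic instabilities of accelerated gradient descent. NeurIPS, 2021.
- [AK22] A. Attia and T. Koren. Uniform stability for first-order empirical risk minimization. COLT, 2022.
- [Bac10] F. Bach. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 2010.
- [BE02] O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2002.
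- [CD15] A. Chambolle and C. Dossal. On the convergence of the iterates of the "fast iterative shrinkage/thresholding algorithm". *JOTA*, 2015.
- [CJS83] F. Colombini, E. Jannelli and S. Spagnolo. Well-posedness in the Gevrey classes of the Cauchy problem for a non-strictly hyperbolic equation with coefficients depending on time. *Ann. Scuola Norm. Sup. Pisa*, 1983.
- [CJY18] Y. Chen, C. Jin and B. Yu. Stability and convergence trade-off of iterative optimization algorithms. arXiv:1804.01619, 2018.
- [GPD20] N. Golowich, S. Pattathil and C. Daskalakis. Tight last-iterate convergence rates for no-regret learning in multi-player games. NeurIPS, 2020.
- [Her83] M. Herman. Une méthode pour minorer les exposants de Lyapounov et quelques exemples montrant le caractère local d'un théorème d'Arnold et de Moser sur le tore de dimension 2. *Comment. Math. Helv.*, 1983.
- [HRS16] M. Hardt, B. Recht and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. ICML, 2016.
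- [LD26] D. Li and D. Daescu. A unified Lyapunov-IQC framework for uniform stability of smooth quadratic first-order accelerated optimizers. arXiv:2605.08488, 2026.
- [LWY26] Y. Lei, Z. Wang and X. Yuan. Stochastic gradient descent with momentum is algorithmically stable. arXiv:2605.28517, 2026.
- [Nes83] Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Math. Doklady*, 1983.
- [SBC16] W. Su, S. Boyd and E. Candès. A differential equation for modeling Nesterov's accelerated gradient method: Theory and insights. *JMLR*, 2016.
- [ZYKH23] L. Zhang, J. Yang, A. Karbasi and N. He. Optimal guarantees for algorithmic reproducibility and gradient complexity in convex optimization. NeurIPS, 2023.

## A Additional preliminaries

We absorb the step size into the objective. Thus $f$ is convex, 1-smooth and $R$-quasi-self-concordant, and NAG runs on $f$ with unit step. Write
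$$\mathcal D(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle.$$
We use the standard inequality $\mathcal D(x,y)\ge\frac12\|\nabla f(x)-\nabla f(y)\|^2$.

### A.1 Consequences of quasi-self-concordance

**Lemma 6.** *Let $H=\nabla^2f$. For all $x,y,d$:*

1. $H(x)\preceq e^{R\|x-y\|}H(y)$.
2. $\mathcal D(x,y)+\mathcal D(y,x)\le(2+R\|x-y\|)\,\mathcal D(x,y)$.
3. $\big|\|d\|_{H(x)}-\|d\|_{H(y)}\big|\le\frac R2\|d\|\sqrt{\mathcal D(x,y)+\mathcal D(y,x)}$.

*Proof.* Item 1, which appears in [Bac10], follows from Grönwall's inequality along the segment.

Put $h=x-y$ and $\varphi(s)=\|h\|^2_{H(y+sh)}$ for $s\in[0,1]$. Then $\mathcal D(x,y)=\int(1-s)\varphi$ and $\mathcal D(x,y)+\mathcal D(y,x)=\int\varphi$. Integration by parts gives
$$\int(2s-1)\varphi=\int s(1-s)\varphi'\le R\|h\|\int(1-s)\varphi.$$
Adding $2\int(1-s)\varphi$ proves item 2.

The symmetric form $\nabla^3f[d,\cdot,\cdot]$ lies between $-R\|d\|H$ and $R\|d\|H$. Hence $|\nabla^3f[d,d,h]|\le R\|d\|\|d\|_H\|h\|_H$. For any $\epsilon>0$, the derivative of $(\|d\|^2_{H(y+sh)}+\epsilon)^{1/2}$ therefore has magnitude at most $\frac R2\|d\|\sqrt{\varphi(s)}$. Integrate, apply Cauchy–Schwarz, and let $\epsilon\to0$ to obtain item 3. ∎

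### A.2 Two potential functions

Let $g_t=\nabla f(y_t)$ and $u_t=x_t-x_{t-1}$, with $u_0=0$. Then
$$u_{t+1}=\beta_tu_t-g_t,\qquad y_{t+1}-y_t=\beta_{t+1}u_{t+1}-g_t.\tag{1}$$

**Lemma 7.** *For $t\ge1$,*
$$f(y_t)+\tfrac12\|u_{t+1}\|^2\le f(y_{t-1})+\tfrac12\beta_t^2\|u_t\|^2-\tfrac12\|g_{t-1}\|^2.\tag{2}$$
*If $f(0)-\inf f\le\Delta_f$, then $\|u_t\|$ and $\|y_{t+1}-y_t\|$ are at most $4\sqrt{\Delta_f}$, and $\sum_t\mathcal D(y_t,y_{t+1})\le10\Delta_f$.*

*Proof.* Expanding with (1) gives the identity
$$f(y_t)+\tfrac12\|u_{t+1}\|^2=f(y_{t-1})+\tfrac12\beta_t^2\|u_t\|^2-\tfrac12\|g_{t-1}\|^2+\tfrac12\|g_t-g_{t-1}\|^2-\mathcal D(y_{t-1},y_t).$$
This implies (2). Initially, $f(y_0)-\inf f+\frac12\|u_1\|^2\le2\Delta_f$. Summing (2) thus gives $\|u_t\|^2\le4\Delta_f$ and $\sum\|g_t\|^2\le4\Delta_f$, and (1) bounds the increments of $y_t$. Summing the identity gives $\sum\mathcal D(y_t,y_{t+1})\le2\Delta_f+2\sum\|g_t\|^2$. ∎

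Next let $k_t=(t+2)/2$ and $z_t=x_t+\frac{t-1}2u_t$. Then
$$z_{t+1}=z_t-k_tg_t,\qquad y_t=x_t+\frac{z_t-x_t}{k_t},\qquad x_{t+1}=x_t+\frac{z_{t+1}-x_t}{k_t}.\tag{3}$$
In particular, $x_t$ and $y_t$ lie in the convex hull of $z_0,\dots,z_t$. Note also that $k_t(k_t-1)\le k_{t-1}^2$ and $\sum_{t<T}k_t\le T^2$.

The next lemma is the usual one-step estimate for NAG, with its remainder terms retained.

**Lemma 8.** *For one NAG step on any convex 1-smooth $f$, and any $\bar x$,*
$$\begin{aligned}k_t^2(f(x_{t+1})-f(\bar x))+\tfrac12\|z_{t+1}-\bar x\|^2\le{}&k_t(k_t-1)(f(x_t)-f(\bar x))+\tfrac12\|z_t-\bar x\|^2\\&-k_t\mathcal D(\bar x,y_t)-k_t(k_t-1)\mathcal D(x_t,y_t).\end{aligned}$$

*Proof.* Expand $\|z_t-k_tg_t-\bar x\|^2$ using $z_t-\bar x=(y_t-\bar x)+(k_t-1)(y_t-x_t)$. Substitute $\langle g_t,y_t-x\rangle=f(y_t)-f(x)+\mathcal D(x,y_t)$ for $x=\bar x$ and for $x=x_t$. Finally use $\frac12\|g_t\|^2\le f(y_t)-f(x_{t+1})$. ∎

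### A.3 Reduction to a linear recursion

Given neighbors $S,S'$, run NAG on $f_\theta=\eta((1-\theta)\mathcal L_S+\theta\mathcal L_{S'})$ for $\theta\in[0,1]$. The derivative $d_t=\partial_\theta x_t$ satisfies
$$d_{t+1}=(I-H_t)e_t+\xi_t,\qquad e_t=d_t+\beta_t\dot d_t,\qquad\dot d_t=d_t-d_{t-1},\qquad d_0=\dot d_0=0.\tag{4}$$
Here $H_t=\nabla^2f_\theta(y_t)$ and $\xi_t=\nabla(f_0-f_1)(y_t)$, so $\|\xi_t\|\le2\eta G/n$. A bound on $\|d_t\|$ that is uniform in $\theta$ also bounds $\|x_t(S)-x_t(S')\|$.

## B Proofs for Section 3

### B.1 Proof of Theorem 1

**Lemma 9.** *Suppose $f(0)-\inf f\le\eta\Delta$, and let $H_t=\nabla^2f(y_t)$. For any forcing with $\|\xi_t\|\le\bar\xi$, the solution of (4) satisfies*
$$\max_{t\le T}\|d_t\|\le4T^2\exp(4\Gamma^{1/4}T^{3/4})\,\bar\xi.$$

*Proof.* Let $\delta_t=\frac R2(\mathcal D(y_t,y_{t+1})+\mathcal D(y_{t+1},y_t))^{1/2}$. Lemma 6(2) and Lemma 7 give $\sum\delta_t^2\le10\Gamma$. Hence $\sum_{t<T}\delta_t\le\sqrt{10\Gamma T}$.

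Put $N_t=(\|\dot d_t\|^2+\|d_t\|_{H_t}^2)^{1/2}$. For $e=d+m$ and $0\preceq H\preceq I$, expansion gives
$$\|m-He\|^2+\|e-He\|_H^2=\|m\|^2+\|d\|_H^2-\|m\|_H^2-\|He\|^2_{I-H}.$$
Apply this with $m=\beta_t\dot d_t$ and then add the forcing:
$$(\|\dot d_{t+1}\|^2+\|d_{t+1}\|_{H_t}^2)^{1/2}\le N_t+\sqrt2\,\bar\xi=:N_t'.$$
It follows that $\|d_{t+1}\|\le\|d_t\|+N_t'$. Lemma 6(3) gives $N_{t+1}\le N_t'+\delta_t\|d_{t+1}\|$.

For $\omega>0$, the potential $\Phi_t=N_t+\omega\|d_t\|$ therefore satisfies
$$\Phi_{t+1}\le(1+\omega)(1+\delta_t/\omega)(\Phi_t+\sqrt2\,\bar\xi).$$
Since $\Phi_0=0$,
$$\|d_t\|\le\frac{\sqrt2\,T\bar\xi}{\omega}\exp\Big(\omega T+\frac{\sqrt{10\Gamma T}}\omega\Big).$$
Choose $\omega=\max\{1/T,(10\Gamma/T)^{1/4}\}$. ∎

Theorem 1 follows by applying Lemma 9 to each $f_\theta$. For logistic regression, $\Delta=\log2$ and $\eta\le4$ give $\Gamma\le2\eta$.

### B.2 Proof of Theorem 2

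Define $Q=\sum_{t=1}^{T-1}(t+1)\|y_t-y_{t-1}\|^2$.

**Lemma 10.** *If $H_t=\nabla^2f(y_t)$ and $\|\xi_t\|\le\bar\xi$, then the solution of (4) satisfies $\max_{t\le T}\|d_t\|\le\sqrt2\,T^2e^{R^2Q/16}\,\bar\xi$.*

*Proof.* Let $\zeta_t=d_t+\frac{t-1}2\dot d_t$ and $W_t=k_{t-1}^2\|d_t\|^2_{H_{t-1}}+\|\zeta_t\|^2$, with $W_0=0$.

First suppose $\xi_t=0$. Apply Lemma 8 to the quadratic $\frac12\|\cdot\|^2_{H_t}$ with $\bar x=0$. Since
$$k\|e\|_H^2+k(k-1)\|d-e\|_H^2\ge(k-1)\|d\|_H^2\qquad(k\ge1),$$
we obtain $W_{t+1}\le(k_t-1)^2\|d_t\|_{H_t}^2+\|\zeta_t\|^2$.

For $t\ge1$ put $\rho_t=R\|y_t-y_{t-1}\|$. We have $(k_t-1)/k_{t-1}=t/(t+1)$, so Lemma 6(1) gives
$$W_{t+1}\le\max\{1,e^{\rho_t-2/(t+1)}\}\,W_t\le e^{(t+1)\rho_t^2/8}\,W_t.$$

A nonzero forcing adds at most $\sqrt2\,k_t\bar\xi$ to $\sqrt{W_{t+1}}$. Thus $\|\zeta_t\|\le\sqrt2\,T^2e^{R^2Q/16}\bar\xi$ for $t\le T$. Finally, $d_t$ is a convex combination of $\zeta_0,\dots,\zeta_t$. ∎

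**Lemma 11.** *Suppose $\|\bar x\|+T^2\|\nabla f(\bar x)\|\le D$. Then $\|x_t-\bar x\|\le2D$ for $t\le T$, and*
$$f(x_T)-f(\bar x)\le CD^2/T^2,\qquad Q\le C(1+RD)D^2.$$

*Proof.* Let $\gamma=\nabla f(\bar x)$, $\tilde f(x)=\mathcal D(x,\bar x)\ge0$ and $Z=\max_{t\le T}\|z_t-\bar x\|$. In Lemma 8, write $f(x)-f(\bar x)=\tilde f(x)+\langle\gamma,x-\bar x\rangle$. By (3), the linear terms combine to $k_t\langle\gamma,z_{t+1}-\bar x\rangle$. Summation gives, for $1\le j\le T$,
$$k_{j-1}^2\tilde f(x_j)+\tfrac12\|z_j-\bar x\|^2+\sum_{t<j}k_t\mathcal D(\bar x,y_t)\le\tfrac12\|\bar x\|^2+T^2\|\gamma\|Z.$$
Hence $Z\le2D$, and the right side is at most $3D^2$. This proves the first two claims.

Since $\|y_t-\bar x\|\le2D$, Lemma 6(2) now yields
$$\sum_{t<T}k_t\tilde f(y_t)\le3(1+2RD)D^2.\tag{5}$$
As $\|g_t-\gamma\|^2\le2\tilde f(y_t)$, we also have $\sum_{t<T}k_t\|g_t\|^2\le C(1+RD)D^2$.

Multiplying (2) by $2(t+2)^2$ gives
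$$(t+2)^2\|u_{t+1}\|^2-(t-1)^2\|u_t\|^2\le2(t+2)^2\big(\tilde f(y_{t-1})-\tilde f(y_t)+\|\gamma\|\|y_t-y_{t-1}\|\big).$$
Sum over $1\le t<T$. Summation by parts, (5) and Cauchy–Schwarz show that
$$\sum_{t=2}^T4t\|u_t\|^2\le C(1+RD)D^2+CT^2\|\gamma\|\sqrt Q.$$
By (1) and $\beta_1=0$, it follows that $Q\le C(1+RD)D^2+CD\sqrt Q$. This proves the last claim. ∎

*Proof of Theorem 2.* Let $\bar x$ attain $D_S$, and put $E=2\eta GT^2/n$. Lemma 11 applies to every $f_\theta$ with $D=D_S+E$.

If $RE\le1$, Lemmas 10 and 11 bound the distance by $\sqrt2\,E\exp(C(1+RD_S)^3)$. If $RE>1$, Lemma 11 alone bounds it by $4(D_S+E)\le4(1+RD_S)E$. ∎

### B.3 Proof of Corollary 3

The choice of $T$ puts $\eta GT^2$ between $D\sqrt{n/\log n}$ and $4D\sqrt{n/\log n}$. Also, $\mathbb E\|\nabla\mathcal L_S(x^*)\|^2\le G^2/n$. Lemma 11 with $\bar x=x^*$ therefore gives
$$\mathbb E[\mathcal L_S(x_T)-\mathcal L_S(x^*)]\le CD^2/(\eta T^2).$$

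By McDiarmid's inequality, $\|\nabla\mathcal L_S(x^*)\|\le CG\sqrt{\log n/n}$ with probability at least $1-1/n$. On this event $D_S\le CD$ and we apply Theorem 2. Off this event we use $\|x_T\|\le\eta GT^2$, which holds for every dataset by (3).

Resampling one example thus moves $x_T$ by at most $Ce^{C(RD)^3}\eta GT^2/n$ in expectation. By exchangeability ([BE02]), $\mathbb E[\mathcal L(x_T)-\mathcal L_S(x_T)]$ is at most $G$ times this quantity. Adding the two bounds completes the proof. ∎

## C Proofs for Section 4

### C.1 Proof of Proposition 5

Let $M=\log\max_{[0,1]}|P|$. On the upper half of the unit disk, the function
$$\vartheta(k)=\frac2\pi\arg\frac{1+k}{1-k}$$
is bounded and harmonic. It equals $0$ on the open diameter and $1$ on the open arc.

The function $\log|P(k^2)|$ is subharmonic and bounded above. It is at most $M$ on the diameter and at most $A$ on the arc. The maximum principle, which permits the two exceptional boundary points $\pm1$, gives
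$$\log|P(k^2)|\le(1-\vartheta(k))M+\vartheta(k)A.$$
At $k=i/\sqrt B$ we have $\vartheta=\frac4\pi\arctan(B^{-1/2})\le2/\sqrt B$. Hence $(1-\vartheta)M\ge A'-2A/\sqrt B>0$, which proves the claim. ∎

### C.2 The hard instance

We choose small constants $\kappa,\varepsilon_1,\varepsilon_2,\varepsilon_3$, in this order, and then a large constant $B$. None depends on $\eta$ or $T$. The following conventions apply in the rest of this appendix.

- The constants $c,C$ may depend on $\kappa$ and the $\varepsilon_i$, but never on $B,\eta,T$.
- The constants $C_0$, and those in $O(\kappa^j)$, are purely numerical.
- Asymptotic notation in $T$ refers to $T\to\infty$ with everything else fixed.
- A quantity is *negligible* if it is eventually smaller than every negative power of $T$.

Set
$$\sigma=\sqrt{\eta/32},\quad w=\frac1{\lceil\sigma\sqrt T\rceil},\quad\alpha=\sigma\sqrt w,\quad J=\Big\lfloor\frac{\alpha\sqrt T}B\Big\rfloor,\quad\chi=T^{-1/10},\quad K=\frac{\alpha T}B.$$
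Then
$$\alpha=(1+o(1))\,\sigma^{1/2}T^{-1/4},\qquad w\alpha^2\le1/T,\qquad Jw\alpha\le T^{-1/2}.\tag{6}$$

On $\mathbb R^4$, with coordinates $(r,q,p,v)$, define the linear forms
$$\mu=\frac r2-(1-\kappa^2)q,\qquad s=\mu-\varepsilon_1p,\qquad b=\frac{\varepsilon_3r}{\sqrt T},\qquad m_j^\pm=\alpha\Big(\frac{jb}J\pm p\Big).$$
We call the $m_j^\pm$, for $J\le j\le2J$, the *margins*. For $\lambda\in[0,1]$, let
$$\begin{aligned}f^\lambda={}&\underbrace{\ell(2r/T)+\ell(q/T)}_{\text{slow terms}}+\underbrace{\ell(r/T^{1/5})+\ell(r/T^{4/5})}_{\text{starters}}+\underbrace{\ell(\chi s)}_{\text{wall}}+\underbrace{\ell(p/\sqrt T)+\ell(-p/\sqrt T)}_{\text{spring}}\\&+\underbrace{\frac w2\sum_{j=J}^{2J}\sum_\pm\Big[\ell(m_j^\pm+\sigma\sqrt\lambda\,v)+\ell(m_j^\pm-\sigma\sqrt\lambda\,v)\Big]}_{\text{markers}}.\end{aligned}$$

This is a sum of logistic terms with total weight $7+o(1)$ and feature norms at most $2\sigma$. In particular, it is 1-smooth. We first study unit-step NAG on $f^\lambda$, and convert $f^\lambda$ into a dataset in Section C.5.

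Because $f^\lambda$ is even in $v$, the query points have the form $y_t=(r_t,q_t,p_t,0)$ and do not depend on $\lambda$. Lemma 7 gives
$$\|u_t\|\le10,\qquad\|y_{t+1}-y_t\|\le10.\tag{7}$$
For a linear form such as $s$, write $s_t=s(y_t)$ and $u_t^s=s(u_t)$. We call $s(-g_t)$ the *force* on $s$.

### C.3 The trajectory

By (1), each linear form responds linearly to its force sequence $F_t$, and
$$u_{t+1}=\sum_{i=1}^t\frac{i(i+1)(i+2)}{t(t+1)(t+2)}F_i\qquad(t\ge1).$$
We record three consequences.

- Nonnegative forces produce nonnegative velocities and nondecreasing positions.
- The force $F_t=1$ produces velocity $t/4+O(1)$ and position $t^2/8+O(t)$. The position is at least $t^2/8$.
- The force $F_t=t^2$ produces velocity $t^3/6+O(t^2)$ and position $t^4/24+O(t^3)$.

All forces on $r$ are nonnegative, so $r_t$ is nondecreasing. A term $\ell(r/\Lambda)$ exerts force at least $1/(4\Lambda)$ while $r\le\Lambda$. Consequently,
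$$r_t\ge\tfrac1{32}\min\{\Lambda,t^2/\Lambda\}\qquad\text{for }\Lambda\in\{T^{1/5},T^{4/5},T/2\}.\tag{8}$$

Let $U_t(p)$ be the sum of the spring and marker terms at $r=r_t$, $v=0$, minus its value at $p=0$. This function is convex, even and nonnegative. It is also nonincreasing in $t$, because
$$\ell(a-x)+\ell(a+x)-2\ell(a)=\log\Big(1+\frac{\cosh x-1}{1+\cosh a}\Big)$$
is nonincreasing in $a\ge0$. By (6), $|U_t'|\le C_0/\sqrt T$.

**Lemma 12 (Approach to the wall).** *There is $t_0\in[5\kappa T,6\kappa T]$ such that $|p_t|\le C_0T^{1/5}$ for all $t\le t_0$, and*
$$u^p_{t_0}=o(1),\qquad\chi s_{t_0}=\log^2T+o(1),\qquad V:=-u^s_{t_0}\in[\kappa^3/4,\kappa^3].$$

*Proof.* Put $t_a=\lceil T^{1/5}\rceil$. Let $t_0$ be the first $t\ge t_a$ with $\chi s_t\le\log^2T$, or $\lfloor6\kappa T\rfloor$ if that is smaller. The wall force is negligible for $t_a\le t<t_0$. Throughout the proof, $t\le t_0$.

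*Step 1: the coordinate $p$ stays small.* Let $\Psi_t=k_{t-1}^2U_{t-1}(x_t^p)+\frac12(z_t^p)^2$, where the superscript denotes the $p$-coordinate. The bounds (7) and $|U_t'|\le C_0/\sqrt T$ give $\Psi_{t_a}\le C_0t_a^2$.

Apply Lemma 8 to $U_t$ with $\bar x=0$, and use $U_t\le U_{t-1}$. This shows that $\Psi_t$ increases only negligibly on $[t_a,t_0]$. Hence $z_t^p$, $x_t^p$ and $p_t$ all have magnitude at most $C_0T^{1/5}$. The definition of $z_t$ then gives $|u_t^p|\le C_0T^{1/5}/t$ for $t\ge t_a$.

*Step 2: the slow terms determine $r$ and $q$.* Split each of $r,q,\mu$ into its response to the forces of the slow terms and a remainder.

For $T^{0.95}\le t<t_0$, the forces driving the remainder are negligible. This follows from the definition of $t_0$ for the wall, from (8) for the starters, and from (8) and Step 1 for the markers. The remainder has bounded speed, since both the total motion and the slow response do. After time $T^{0.95}$ its speed decays like $(T^{0.95}/t)^3$. Its position is therefore $O(T^{0.95})$, and its speed is $o(1)$ once $t\ge\kappa T$.

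Write $\tau=t/T\le6\kappa$ and $\psi(x)=-\ell'(x)=\frac12-\frac x4+O(x^3)$. The slow forces on $r$ and $q$ are $2\psi(2r_t/T)/T$ and $\psi(q_t/T)/T$. They lie in $[0,2/T]$, so $r_t/T$ and $q_t/T$ are $O(\kappa^2)$. Substituting back gives
$$r_t/T=\tau^2/8+O(\kappa^4),\qquad q_t/T=\tau^2/16+O(\kappa^4).$$
The slow force on $\mu$ is thus $T^{-1}(\kappa^2/2-3\tau^2/64+O(\kappa^4))$. For $t\ge t_a$, the slow response of $\mu$ has position and velocity
$$\frac{T\tau^2}{512}\big(32\kappa^2-\tau^2+O(\kappa^4)\big)\qquad\text{and}\qquad\frac\tau{128}\big(16\kappa^2-\tau^2+O(\kappa^4)\big).\tag{9}$$

*Step 3: locating $t_0$.* The remainder of $q$ is nonpositive. The remainder of $r$ is nondecreasing, and by (8) it is at least $T^{1/5}/33$ at time $t_a$. For $t_a\le t\le5\kappa T$, the position in (9) is positive, so
$$s_t\ge T^{1/5}/66-\varepsilon_1C_0T^{1/5}\ge T^{1/5}/100.$$
Thus $\chi s_t>\log^2T$ in this range, and $t_0>5\kappa T$.

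If $t_0=\lfloor6\kappa T\rfloor$, then (9) gives $s_{t_0}\le-cT$. This contradicts $s_{t_0-1}>0$ and (7). So $t_0$ is a crossing time, and $\chi s_{t_0}=\log^2T+o(1)$.

Finally, $\tau(\tau^2-16\kappa^2)/128$ lies between $45\kappa^3/128$ and $120\kappa^3/128$ for $\tau\in[5\kappa,6\kappa]$. Together with (9) and Step 1, this gives the bounds on $V$. ∎

The next two lemmas use approximate conservation of energy. Suppose a linear form $x$ of norm at most $2$ has force $-Y_t'(x_t)+\iota_t$, where $|Y_t''|\le\gamma$ and $|Y_t'|^2\le\gamma\le1$. Then $\mathcal E_t=Y_t(x_t)+\frac12(u^x_{t+1})^2$ satisfies
$$|\mathcal E_{t+1}-\mathcal E_t|\le C_0\big(1/t+\gamma+|\iota_t|+|\iota_{t+1}|+\sup|Y_{t+1}-Y_t|\big).\tag{10}$$
Indeed, by (1), (7) and Taylor's theorem, the potential term changes by $u^x_{t+1}Y'_{t+1}(x_{t+1})$ and the kinetic term by its negative, each up to the error in (10).

**Lemma 13 (The bounce).** *Put $u_*=\varepsilon_1\kappa^3/4$. There is $t_1\in[t_0,t_0+T^{3/20}]$ with $|u^p_{t_1+1}|\ge u_*$. With $t_2=t_1+\lfloor\varepsilon_2T\rfloor\le T$, the magnitudes of the wall forces over $[t_1,t_2]$ sum to $o(1)$.*

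*Proof.* Let $\nu$ be the coefficient vector of $s$, so $1\le\|\nu\|^2\le3/2$. The wall acts on $s$ through the potential $Y(s)=\|\nu\|^2\ell(\chi s)$.

On the window $[t_0,t_0+T^{3/20}]$, every other force is $O(T^{-1/2})$. Those forces and the damping change velocities by $o(1)$ in total. Applying (10) with $\gamma=C_0\chi^2$ gives, throughout the window,
$$Y(s_t)+\tfrac12(u^s_{t+1})^2=\tfrac12V^2+o(1).$$

The wall forces on $s$ are $\|\nu\|^2\chi\psi(\chi s_t)\ge0$. By (7), their sum over the window is bounded. Some $t_1$ in the second half of the window therefore has $\psi(\chi s_{t_1})=O(T^{-1/20})$. At this time $s_{t_1}>0$, $Y(s_{t_1})=o(1)$ and $|u^s_{t_1+1}|=V+o(1)$.

This velocity is positive. Otherwise, since the wall force is nonnegative, $u_t^s\le-V+o(1)$ throughout $[t_0,t_1+1]$. That would give $s_{t_1}\le2T^{1/10}\log^2T-cT^{3/20}<0$, a contradiction.

The wall has thus changed the velocity vector by $2V\nu/\|\nu\|^2+o(1)$. In particular,
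$$|u^p_{t_1+1}|=2\varepsilon_1V/\|\nu\|^2+o(1)\ge u_*.$$

The force on $\mu$ is always at least $-1/T$. After $t_1$, damping reduces its velocity by at most $C_0/(\kappa T)$ per step. Moreover, $|u_t^s-u_t^\mu|\le10\varepsilon_1$. For sufficiently small $\varepsilon_1$ and $\varepsilon_2$, it follows that $s_{t+1}-s_t\ge V/2$ on $[t_1,t_2]$. The wall forces there sum to at most
$$C_0\chi e^{-\chi s_{t_1}}\sum_{i\ge0}e^{-i\chi V/2}=o(1).\qquad∎$$

**Lemma 14 (Oscillation).** *The following hold on $[t_1,t_2]$.*

1. *We have $c\sqrt T\le b_t\le10\varepsilon_3\sqrt T$. The spacing $\alpha b_t/J$ between consecutive margins in each of the two families lies in $[cB,CB]$.*
2. *On any time interval where $|p_t|\le3b_t$, the sequence $p_t$ is monotone and moves by at least $u_*/3$ per step.*
3. *Every window of $C\sqrt T$ steps contains a time with $|p_t|<b_t$ and a time with $|p_t|>2b_t$.*

*Proof.* Item 1 follows from (7) and (8). Take $B$ large enough that the spacing is at least $1$. Since $\ell''(m)\le e^{-|m|}$, (6) gives $U_t''\le C_0/T$ everywhere. It also gives
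$$\sup|U_{t+1}-U_t|\le C_0Jw\alpha\,|b_{t+1}-b_t|\le C_0/T.$$

Apply (10) to $p$, with $Y_t=U_t$ and with the wall force as $\iota_t$. By Lemma 13,
$$U_t(p_t)+\tfrac12(u^p_{t+1})^2\ge\tfrac12u_*^2-C_0\varepsilon_2/\kappa-o(1)\ge\tfrac14u_*^2$$
for small $\varepsilon_2$. If $|p_t|\le3b_t$, then $U_t(p_t)\le C_0\varepsilon_3^2\le u_*^2/8$ for small $\varepsilon_3$. Hence $|u^p_{t+1}|\ge u_*/2$ at such times. Velocities change by $o(1)$ per step, and $p_{t+1}-p_t=u^p_{t+1}+o(1)$. This proves item 2.

Items 1 and 2 show that $|p_t|\le2b_t$ cannot hold for $C\sqrt T$ consecutive steps. If instead $|p_t|\ge b_t$ throughout a window, then $p_t$ keeps its sign. The spring then exerts a restoring force of at least $c/\sqrt T$, and the markers push in the same direction. Over $C\sqrt T$ steps, damping and the wall contribute $o(1)$, so the velocity changes by more than $20$ if $C$ is large. This contradicts (7) and proves item 3. ∎

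### C.4 Amplification in the fourth coordinate

Along the trajectory, the mixed second derivatives of $f^\lambda$ involving $v$ vanish, and
$$\partial_v^2f^\lambda(y_t)=\lambda h_t,\qquad h_t=\alpha^2\sum_{j,\pm}\ell''(m_j^\pm(y_t)).$$
Let $P(\lambda)$ be the value of $d_{t_2}$ in the scalar recursion (4) with $H_t=\lambda h_t$ and $\xi_t=1$. The $h_t$ do not depend on $\lambda$, so $P$ is a polynomial.

Put $M=\lceil B/\alpha\rceil=O(T^{1/4})$. By (7), each margin changes by at most $C\alpha$ per step.

**Lemma 15.** *During any $M$ consecutive steps in $[t_1,t_2]$, at most $C$ margins visit $[-3\log B,3\log B]$. Each spends at most $C\alpha^{-1}\log B$ of those steps there.*

*Proof.* Each margin moves by at most $CB$ during these steps, so the first claim follows from Lemma 14(1).

Suppose some margin visits the interval. At that time, $|p_t|\le2b_t+3\alpha^{-1}\log B$. Since $M=o(\sqrt T)$, we have $|p_t|\le3b_t$ throughout the $M$ steps. Lemma 14(2) applies, while $b_t$ moves by only $o(1)$ per step. The margin is therefore monotone and moves by at least $c\alpha$ per step. ∎

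**Lemma 16.** *For all complex $|\lambda|\le1$, we have $\log|P(\lambda)|\le CK\log B$.*

*Proof.* Let $\omega_t=\max\{\sqrt{h_t},\alpha/B\}$. For all $t$ we have $\omega_t\le C\alpha\sqrt J=O(T^{-1/8})$. The recursion gives
$$|\dot d_{t+1}|\le(1+\omega_t^2)|\dot d_t|+\omega_t^2|d_t|+1.$$
Consequently, $\Phi_t=|\dot d_t|+\omega_t|d_t|$ satisfies
$$\Phi_{t+1}\le\max\{1,\omega_{t+1}/\omega_t\}\,(1+\omega_t)^2(\Phi_t+1).$$

Call $t$ *active* if $\sqrt{h_t}>\alpha/B$. The ratio $\omega_{t+1}/\omega_t$ exceeds $1$ only if $t+1$ is active. It is always at most $e^{C\alpha}$, because $|(\log\ell'')'|\le1$. Hence
$$\log|P(\lambda)|\le\log(TB/\alpha)+2K+\sum_{t\le t_2\text{ active}}(2\omega_t+C\alpha).$$
We split the sum into three ranges.

- The times $t\le T^{4/5}$ contribute $O(T^{4/5-1/8})=o(K)$.
- For $T^{4/5}<t<t_1$, we have $|p_t|=O(T^{1/5})$ by Lemma 12 and (7), and $b_t\ge cT^{3/10}$ by (8). All margins are then $\Omega(T^{1/20})$, so none of these times is active.
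- On $[t_1,t_2]$, the spacing of the margins gives $h_t\le C\alpha^2\exp(-\min_{j,\pm}|m_j^\pm(y_t)|)$. Thus $\omega_t\le C\alpha$, and for large $B$ each active time has a margin in $[-3\log B,3\log B]$. Cover this range by $CK$ intervals of length $M$. Lemma 15 bounds the number of active times by $CK\alpha^{-1}\log B$.

Adding these contributions proves the lemma. ∎

**Lemma 17.** $\log P(-1/B)\ge cK$.

*Proof.* Call $t\in[t_1,t_2]$ a *hit* if some margin lies in $[-1,1]$ at time $t$. By Lemma 14(3), in each window of $C\sqrt T$ steps, the quantity $\alpha(jb_t/J-|p_t|)$ changes sign for every $j\in[J,2J]$. Its increments are $o(1)$, so each $j$ causes a hit in each window.

By Lemma 15, covering the hits in one window takes at least $cJ$ intervals of length $M$. Each window thus contains $cJ$ hits that are pairwise at least $2M$ apart. Using alternate windows, we obtain $cJ\sqrt T\ge cK$ such hits in $[t_1,t_2-2M]$.

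After a hit at time $t$, the relevant margin stays in $[-2,2]$ for $c/\alpha$ steps. Therefore $\sum_{i=t}^{t+M-1}h_i\ge c\alpha$.

At $\lambda=-1/B$, the recursion reads
$$\dot d_{i+1}=\beta_i\dot d_i+\frac{h_i}B(d_i+\beta_i\dot d_i)+1.$$
All terms are nonnegative, so $d_i$ is nondecreasing and $d_1=1$. After time $t_1$, any product of at most $2M$ consecutive $\beta_i$ is $1-o(1)$. A hit at time $t$ therefore gives $\dot d_i\ge c\alpha d_t/B$ for $t+M\le i\le t+2M$. Since $M\alpha\ge B$, we conclude that
$$d_{t+2M}\ge(1+c)\,d_t.$$
Multiplying over the selected hits proves the lemma. ∎

### C.5 Proof of Theorem 4

The constants in Lemmas 16 and 17 do not depend on $B$. Fix $B$ so that $(\log B)/\sqrt B$ is sufficiently small. Proposition 5 and (6) then give $\lambda\in[0,1]$ with
$$|P(\lambda)|\ge e^{cK}\ge\exp(c'\eta^{1/4}T^{3/4}),\tag{11}$$
where $c'>0$ is absolute.

*The datasets.* Let $n_0=16/w$, which is an integer at most $T$, and let $n$ be a multiple of $n_0$. For each term of $f^\lambda$ with weight $w_i$ and feature vector $a_i$, put $nw_i/8$ copies of $a_i/(2\sigma)$ in $S$. These vectors lie in the unit ball and fill a fraction $7/8+o(1)$ of $S$. Fill the remaining entries with zero vectors. Then
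$$\eta\mathcal L_S(x)=4\sigma^2f^\lambda\big(x/(2\sigma)\big)+\text{constant}.$$
So NAG on $S$ follows the trajectory of Section C.3, scaled by $2\sigma$, and has the same matrices $H_t$. Obtain $S'$ by replacing one zero vector with $a=(0,0,0,1)$.

*The first-order change.* Consider the interpolation $f_\theta$ of Section A.3. At $\theta=0$, the forcing in (4) is $\xi_t=\frac\eta{2n}a$. Hence
$$\partial_\theta x_{t_2}\big|_{\theta=0}=\frac\eta{2n}P(\lambda)\,a.$$

*The remainder.* Write $X=\eta^{1/4}T^{3/4}$. By Lemma 9, $\|d_t\|$ and $\|e_t\|$ are at most $CT^2e^{5X}/n$, uniformly in $\theta$. The second derivative $\partial_\theta^2x_t$ also solves (4), with forcing
$$-\nabla^3f_\theta(y_t)[e_t,e_t,\cdot]-2\nabla^2(f_1-f_0)(y_t)\,e_t.$$
This forcing has norm at most $\|e_t\|^2+2\|e_t\|/n$. A second application of Lemma 9 gives
$$\|\partial_\theta^2x_t\|\le CT^6e^{15X}/n^2\le1/n$$
when $n\ge e^{16X}$ and $T$ is large.

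*Conclusion.* We have $\langle a,x_{t_2}(S)\rangle=0$. Taylor's theorem and Theorem 1 give
$$\frac{\eta|P(\lambda)|/2-1}n\le|\langle a,x_{t_2}(S')\rangle|\le1.$$
Since $|\ell'|\ge1/4$ on $[-1,1]$, inequality (11) proves the lower bound with $t=t_2$. Theorem 1 supplies the matching upper bound. ∎
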